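# Sharp dimension bounds for graphs of optimal point mappings under affine perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large the graph of the optimal point mapping can be for a typical problem with $n$ variables and $r$ parameters. Let the objective and the constraint function be continuous, and $\alpha$-Hölder in the parameter with $0<\alpha\le1$. After subtracting almost any affine function of the variables from both, the graph has upper box dimension at most $\min\{2r/\alpha,\ r+n(1-\alpha/2)\}$. No convexity or constraint qualification is needed. The bound extends to $1<\alpha\le2$ if the constraint does not depend on the parameter, and it is attained for all $n$, $r$ and $\alpha$. For Lipschitz data and a random perturbation, an expected number of $O(\varepsilon^{-\min\{2r,\,r+n/2\}})$ boxes encloses the perturbed graph within an $\varepsilon$-relaxation of the improvement function reformulation. This is optimal in the worst case up to logarithms. A branch-and-bound method attains the bound, provided that second-order models in the variables are available when $n>2r$.

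## 1 Introduction

We consider the family of problems

$$P(t):\qquad \min_x\ f(x,t)\quad\text{s.t.}\quad x\in X,\quad \omega(x,t)\le0$$

with boxes $X\subset\mathbb R^n$ and $T\subset\mathbb R^r$, a parameter $t\in T$, and continuous functions $f,\omega$. Let $\mathcal S\subseteq X\times T$ be the graph of its optimal point mapping. In bilevel optimization, this is the set of the follower's optimal responses, over which the leader optimizes.

Schwarze and Stein [18] enclose $\mathcal S$ by a list of boxes. They prove that their algorithm P-ICGO terminates under a regularity condition, and they observe that it becomes expensive when $\mathcal S$ is large. This raises the question of how large $\mathcal S$ can be. Constant data give $\mathcal S=X\times T$, but a small perturbation destroys this example. We determine the largest size that survives perturbation. It is

$$D_\alpha:=\min\Big\{\frac{2r}{\alpha},\ r+n\Big(1-\frac\alpha2\Big)\Big\},$$

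where $\alpha$ measures the regularity of the data in $t$. Our results are as follows.

1. Let $f,\omega$ be $\alpha$-Hölder in $t$, $\alpha\le1$. For almost every affine $p(x)$, the graph for the data $f-p,\ \omega-p$ has upper box dimension at most $D_\alpha$. The same holds for $1<\alpha\le2$ if $\omega$ does not depend on $t$ (Theorem 3.4). In particular, a typical Lipschitz problem with one parameter has a graph of dimension at most two, whatever the number of variables.
2. For each $\alpha\in(0,2]$ there is a strongly convex box-constrained problem of this regularity whose graph has Hausdorff dimension at least $D_\alpha$ after *every* small $C^2$ perturbation of the objective (Theorem 4.1).
3. For randomly perturbed Lipschitz data, $\varepsilon^{-D_1}$ is the worst-case expected length of a shortest enclosing list, up to logarithms (Theorem 5.1). A branch-and-bound method attains it, using second-order models if $n>2r$ (Theorem 5.3). In that case it needs $O(\varepsilon^{-2r})$ boxes, whereas P-ICGO with longest-edge bisection can need order $\varepsilon^{-r-n/2}$ (Proposition 5.5). In the presence of constraints our tolerance is weaker than that of [18]; see Section 2.2.

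For strongly convex problems on a fixed set and $\alpha\le1$, the upper bound follows from the classical $\alpha/2$-Hölder continuity of the minimizer (see [8]). Indeed, $D_\alpha$ is the dimension of the graph of a fractional Brownian field of index $\alpha/2$ [1]. The point of the first result is that the bound persists when minimizers jump and components of the feasible set appear or vanish.

Generic structure is well studied for smooth data [13, 14, 20] and semialgebraic data [9]. Without perturbation, even smooth problems can have very irregular graphs [7]. Closest to our question are the generic bound of Bernard and Contreras [6] on the dimension of the individual minimizer sets in a finite-dimensional family, and the generic continuity theorem of Topalova and Zlateva [21]. Neither bounds the size of the graph. Box counts for nonparametric branch-and-bound are known in terms of growth conditions or near-optimal level sets [3, 10, 15, 22]. We know of no earlier bound of the above kind.

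Our counting argument adapts Minty's parametrization of monotone sets [2, 16], which also underlies Dudley's approximation of convex bodies [11]. The perturbation model is that of smoothed analysis [19]; compare the count of Pareto optimal solutions in [4]. The lower bound uses a random series of Weierstrass type [12] and the moment method of local nondeterminism [5].

Section 2 fixes the setting. Sections 3 and 4 prove the upper and lower dimension bounds. Section 5 treats enclosures and their computation.

## 2 Preliminaries

Section 2.1 states the assumptions and the perturbation model. Section 2.2 recalls the improvement function reformulation and relaxes it.

### 2.1 Assumptions and perturbations

Throughout, $n,r\ge1$, $X=[-\frac12,\frac12]^n$ and $T=[-\frac12,\frac12]^r$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm. Lipschitz constants refer to the latter.

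For $\eta=2^{-j}$, an *$\eta$-cube* is a closed cube of the regular subdivision with edge length $\eta$. Let $N_\eta(A)$ be the number of $\eta$-cubes of $X\times T$ that meet $A$. The upper box dimension of $A$ is $\limsup_{\eta\to0}\log N_\eta(A)/\log(1/\eta)$, and it bounds the Hausdorff dimension $\dim_HA$ from above. Positive constants $c,C$ depend only on $n,r,\alpha$ unless stated otherwise.

**Assumption 2.1.** *The functions $f,\omega$ are continuous, and one of the following holds with some $L>0$.*

*a) $0<\alpha\le1$, and both $|f(x,t)-f(x,t')|$ and $|\omega(x,t)-\omega(x,t')|$ are at most $L\|t-t'\|^\alpha$ for all $x,t,t'$.*

*b) $1<\alpha\le2$, $\omega$ does not depend on $t$, and for every $(x,t)$ there is $y\in\mathbb R^r$ with*

$$|y|\le L,\qquad f(x,t')\le f(x,t)+y^\top(t'-t)+L|t'-t|^\alpha\quad\text{for all }t'\in T.\tag{1}$$

Condition (1) holds for some $L$ if the functions $f(x,\cdot)$ are bounded in $C^{1,\alpha-1}$.

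We identify an affine function $p(x)=a^\top x+b$ with $(a,b)\in\mathbb R^{n+1}$ and put

$$f^p=f-p,\qquad\omega^p=\omega-p.$$

A superscript $p$ marks the objects defined by these data. Probabilities and expectations refer to the uniform distribution of $p$ on $\Pi_\sigma=[-\sigma,\sigma]^{n+1}$, where $\sigma>0$ is arbitrary.

### 2.2 The improvement function and its relaxation

The improvement function of [17, 18] is

$$\psi(x,s,t)=\max\{\omega(x,t),\ f(x,t)-f(s,t)\}.$$

For $h\ge0$ we define

$$\mathcal E_h=\{(s,t)\in X\times T\mid\omega(s,t)\le h,\ \min_{x\in X}\psi(x,s,t)\ge-h\}.$$

The set $\mathcal R:=\mathcal E_0$ is the reformulation used in [18]. It consists of the feasible points that no strictly feasible point improves, so $\mathcal S\subseteq\mathcal R$. The set of all $(p,s,t)$ with $(s,t)\in\mathcal E_h^p$ is closed, which makes the events below measurable.

P-ICGO encloses $\mathcal R$ within the set $\mathcal R_{\varepsilon,\delta}$ of $\delta$-feasible points that no strictly feasible point improves by more than $\varepsilon$. For $\delta\le\varepsilon$ we have $\mathcal R_{\varepsilon,\delta}\subseteq\mathcal E_\varepsilon$. The inclusion can be strict, since $\mathcal E_\varepsilon$ only compares with points that satisfy $\omega<-\varepsilon$. This margin makes $\mathcal E_\varepsilon$ a neighborhood of $\mathcal R$ in $X\times T$ even at degeneracies such as those in [18, Examples 4.2 and 4.3]. If $\omega\le-1$ and $\varepsilon<1$, both sets are the graph of the $\varepsilon$-minimal points.

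If $f,\omega$ are $L$-Lipschitz and $p\in\Pi_\sigma$, the definition gives

$$(s,t)\in\mathcal E^p_h,\quad\|(s',t')-(s,t)\|\le\eta\quad\Longrightarrow\quad(s',t')\in\mathcal E^p_{h+2(L+n\sigma)\eta}.\tag{2}$$

## 3 The dimension of the graph

Section 3.1 counts near-optimal cubes for a fixed parameter. Section 3.2 lets the parameter vary.

### 3.1 Counting near-optimal cubes

The first lemma replaces the monotonicity of minimizers in the tilt, which is not available when the feasible set moves with $p$. It resembles the weak axiom of revealed preference.

**Lemma 3.1.** *If $(s,t)\in\mathcal E_h^p$ and $(s',t)\in\mathcal E_h^{p'}$, then at least one of*

$$d:=p'(s)-p(s),\qquad d':=p(s')-p'(s')$$

*is at most $2h$.*

*Proof.* Suppose that both exceed $2h$. Then $\omega^p(s',t)=\omega^{p'}(s',t)-d'<-h$. Hence $\psi^p(s',s,t)\ge-h$ forces

$$f^p(s',t)-f^p(s,t)\ge-h.$$

By symmetry, $f^{p'}(s,t)-f^{p'}(s',t)\ge-h$. Adding the two inequalities gives $d+d'\le2h$, a contradiction. $\square$

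For $z\in X$, define the affine function $q_z(x)=\sigma|x-z|^2-\sigma|x|^2$.

**Lemma 3.2.** *Let $A_i\subseteq\Pi_\sigma$ be finitely many measurable sets, and let $z_i\in X$. If no affine function lies in more than $m$ of the translates $A_i-q_{z_i}$, then $\sum_i\mathbb P(A_i)\le2^n(1+n/8)\,m$.*

*Proof.* The coefficients of $p-q_z$ are $(a+2\sigma z,\ b-\sigma|z|^2)$. So all translates lie in $[-2\sigma,2\sigma]^n\times[-\sigma-n\sigma/4,\sigma]$, a box of volume $2^n(1+n/8)\operatorname{vol}\Pi_\sigma$. Translation preserves volume, and the assertion follows. $\square$

We will use the following observation twice. Let $Z,Z'$ be $w$-cubes of $X$ with centers $z,z'$. Let $s\in Z$, $s'\in Z'$, and suppose that $p-q_z=p'-q_{z'}$. The quantities in Lemma 3.1 then become

$$d=\sigma(|s-z'|^2-|s-z|^2)\ge0,\qquad d'=\sigma(|s'-z|^2-|s'-z'|^2)\ge0.\tag{3}$$

They are nonnegative because $z$ is a center nearest to $s$, and $z'$ is a center nearest to $s'$. Since $|s-z|$ and $|s'-z'|$ are at most $\sqrt n\,w/2$, we obtain

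$$|z-z'|\le\sqrt n\,w+\sqrt{\min\{d,d'\}/\sigma}.\tag{4}$$

**Proposition 3.3.** *Let $f,\omega$ be continuous, $t\in T$ and $h\ge0$. The expected number of $w$-cubes $Z\subseteq X$ for which $Z\times\{t\}$ meets $\mathcal E_h^p$ is at most*

$$C\big(1+w^{-1}\sqrt{h/\sigma}\big)^n.$$

*Proof.* Let $A_Z$ be the event that $Z\times\{t\}$ meets $\mathcal E_h^p$. If $A_Z-q_z$ and $A_{Z'}-q_{z'}$ intersect, Lemma 3.1 and (4) give $|z-z'|\le\sqrt n\,w+\sqrt{2h/\sigma}$. Thus Lemma 3.2 applies with $m=C(1+w^{-1}\sqrt{h/\sigma})^n$. $\square$

### 3.2 The upper bound

**Theorem 3.4.** *Under Assumption 2.1, for all $\sigma>0$ and $\eta=2^{-j}$,*

$$\mathbb E\,N_\eta(\mathcal R^p)\le C\,(1+L/\sigma)^{n/2}\,\eta^{-D_\alpha}.\tag{5}$$

*For almost every $p\in\mathbb R^{n+1}$, the sets $\mathcal S^p\subseteq\mathcal R^p$ have upper box dimension at most $D_\alpha$ and finite $D_\alpha$-dimensional Hausdorff measure.*

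*Proof.* Let $N_{w,\tau}$ be the number of boxes $Z\times Q$ that meet $\mathcal R^p$, where $Z\subseteq X$ is a $w$-cube and $Q\subseteq T$ is a $\tau$-cube. We first show

$$\mathbb E\,N_{w,\tau}\le C\tau^{-r}\big(1+w^{-1}\sqrt{L\tau^\alpha/\sigma}\big)^n.\tag{6}$$

*Part 1: Proof of (6) in case a).* Let $t_Q$ be the center of $Q$. If $(s,t)\in\mathcal R^p$ and $t\in Q$, then $(s,t_Q)\in\mathcal E_h^p$ with $h=2L\tau^\alpha$. Apply Proposition 3.3 at each of the $\tau^{-r}$ centers.

*Part 2: In case b), $\mathcal R^p=\mathcal S^p$ almost surely.* Let $\mathcal N$ be the set of $p$ for which $\min_Z\omega^p=0$ on some dyadic cube $Z$, of any size. For each $a$ it contains only countably many $b$, so it is a null set.

Let $p\notin\mathcal N$ and $\omega^p(x)=0$. Every dyadic cube containing $x$ then contains a strictly feasible point. Hence the strictly feasible points are dense in the feasible set, and continuity of $f$ gives $\mathcal R^p=\mathcal S^p$.

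*Part 3: Proof of (6) in case b).* Put $\lambda=\tau^{2-\alpha}/(4L)$, and cover $[-1,1]^r$ by $(2/\tau)^r$ closed cubes $M$ of edge length $\tau$. Let $A_{Z,Q,M}$ be the set of $p\in\Pi_\sigma\setminus\mathcal N$ for which there are

- a point $(s,t)\in\mathcal R^p\cap(Z\times Q)$, and
- a vector $y$ that satisfies (1) at $(s,t)$ and $t-\lambda y\in M$.

This is a compact set with a null set removed. Since $|\lambda y|\le\frac14$, we have $\mathbb E\,N_{w,\tau}\le\sum_{Z,Q,M}\mathbb P(A_{Z,Q,M})$.

Fix $M$. Suppose that $p\in A_{Z,Q,M}$ and $p'\in A_{Z',Q',M}$ satisfy $p-q_z=p'-q_{z'}$, and let $(s,t,y)$ and $(s',t',y')$ be corresponding points. The constraint does not depend on the parameter, so (3) shows that $s$ is feasible for $p'$ and $s'$ is feasible for $p$. By Part 2,

$$f^p(s,t)\le f^p(s',t),\qquad f^{p'}(s',t')\le f^{p'}(s,t').$$

Adding these inequalities and using (1) gives

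$$d+d'\le f(s,t')-f(s,t)+f(s',t)-f(s',t')\le(y-y')^\top(t'-t)+2L|t-t'|^\alpha.$$

Put $\theta=|t-t'|/\tau$. Both $t-\lambda y$ and $t'-\lambda y'$ lie in $M$, so

$$(y-y')^\top(t'-t)\le\lambda^{-1}\tau^2(\sqrt r\,\theta-\theta^2)=4L\tau^\alpha(\sqrt r\,\theta-\theta^2).$$

With $\theta^\alpha\le1+\theta^2$, we arrive at

$$0\le d+d'\le2L\tau^\alpha\big(1+r-(\theta-\sqrt r)^2\big).$$

Therefore $|t-t'|\le C\tau$, and (4) gives $|z-z'|\le C(w+\sqrt{L\tau^\alpha/\sigma})$. For fixed $M$, Lemma 3.2 thus applies to the sets $A_{Z,Q,M}$ with $m=C(1+w^{-1}\sqrt{L\tau^\alpha/\sigma})^n$. Summing over $M$ proves (6).

*Part 4: Choice of scales.* With $w=\tau=\eta$, (6) gives (5) with the exponent $r+n(1-\alpha/2)$. Next, take $w=\eta$ and let $\tau$ be the largest power of two not exceeding $\eta^{2/\alpha}$. Then $\tau\le\eta$, so $N_\eta(\mathcal R^p)\le N_{w,\tau}$, and (6) gives the exponent $2r/\alpha$. This proves (5).

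The series $\sum_{j\ge1}j^{-2}2^{-jD_\alpha}N_{2^{-j}}(\mathcal R^p)$ has finite expectation and hence converges almost surely. This bounds the upper box dimension. By Fatou's lemma, $\liminf_{\eta\to0}\eta^{D_\alpha}N_\eta(\mathcal R^p)$ is almost surely finite, which bounds the Hausdorff measure. Finally, $\sigma$ was arbitrary. $\square$

The almost-everywhere statement also holds if $\omega=\max_i\omega_i$ and the functions $f,\omega_1,\omega_2,\dots$ satisfy the conditions of Assumption 2.1 and are perturbed by separate affine functions $p_0,p_1,p_2,\dots$. To see this, fix the differences $p_i-p_0$ and apply Fubini's theorem.

## 4 Sharpness

Section 4.1 shows that $D_\alpha$ cannot be lowered. Section 4.2 shows that the tilt of the constraint and the restriction in Assumption 2.1 b) are both needed.

### 4.1 A graph that stays large under all small smooth perturbations

We call a continuous function $g$ on $X\times T$ *admissible* if $\nabla_xg$ exists, is Lipschitz on $X\times T$, and satisfies $\|\nabla_xg\|\le\frac12$.

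**Theorem 4.1.** *For all $n,r\ge1$ and $0<\alpha\le2$ there is a function $F$ on $X\times T$ with the following properties.*

*a) $F$ is of class $C^{0,\alpha}$ if $\alpha<1$, and of class $C^{1,\alpha-1}$ if $\alpha\ge1$, where $C^{1,0}=C^1$. In $x$, it is separable, twice continuously differentiable and strongly convex.*

*b) For every admissible $g$, the graph $\mathcal S_g$ of the optimal point mapping of $\min_{x\in X}(F+g)(x,t)$ satisfies $\dim_H\mathcal S_g\ge D_\alpha$ and*

$$N_\eta(\mathcal S_g)\ge c\,j^{-2n-2}\,\eta^{-D_\alpha}\qquad(\eta=2^{-j},\ j\ge1).$$

*Here $c$ may also depend on the Lipschitz constant of $\nabla_xg$.*

Take $f=F$ and the inactive constraint $\omega\equiv-n-2$. Then Theorems 3.4 and 4.1 show that $\mathcal S^p$ has Hausdorff and box dimension exactly $D_\alpha$ for almost every $p\in\Pi_{1/2}$.

To construct $F$, put $\beta=\alpha/2$, $\rho_k=2^{-k\beta}$ and $c_0=2^{-r-4}$. Fix a smooth function $\chi:\mathbb R^r\to[0,1]$ that equals one on $[-\frac12,\frac12]^r$ and is supported in $(-1,1)^r$. For coefficients $\xi_{kmi},\zeta_{kmi}\in[-1,1]$, let

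$$\Phi(x,t)=c_0\sum_{k\ge1}\frac{\rho_k^2}{k^2}\sum_{m\in\mathbb Z^r}\chi(2^kt-m)\sum_{i=1}^n\Big(\xi_{kmi}\sin\frac{x_i}{\rho_k}-\zeta_{kmi}\cos\frac{x_i}{\rho_k}\Big).$$

For given $k$ and $t$, at most $2^r$ indices $m$ contribute. Hence, on $\mathbb R^n\times T$,

$$|\partial_{x_i}\Phi|\le\tfrac14,\qquad|\partial^2_{x_i}\Phi|\le\tfrac14.\tag{7}$$

The next lemma says that $\nabla_x\Phi(y,\cdot)$ spends little time near any one value. It is proved in Appendix A.

**Lemma 4.2.** *The coefficients can be chosen so that*

$$\operatorname{vol}\{t\in Q\mid\|\nabla_x\Phi(y,t)-z\|\le\eta\}\le C\,j^{2n+2}\,\eta^{D_\alpha}$$

*for all $\eta=2^{-j}$ with $j\ge1$, all $\eta$-cubes $Q\subseteq T$, all $y\in X\cap\eta\mathbb Z^n$, and all $z\in\eta\mathbb Z^n$.*

*Proof of Theorem 4.1.* Choose these coefficients and put $F(x,t)=|x|^2+\Phi(x,t)$. Since $\rho_k^{-1}\le2^k$, the derivatives of order $l\le2$ of the $k$-th term of $\Phi$ are bounded by $Ck^{-2}2^{k(l-\alpha)}$. By interpolation, this term has norm at most $Ck^{-2}$ in the class stated in a), so the series converges in that class. The series of second $x$-derivatives converges uniformly, and (7) gives strong convexity. This proves a).

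Let $g$ be admissible. On the facets $x_i=\pm\frac12$ we have $\pm\partial_{x_i}(F+g)\ge1-\frac14-\frac12>0$. So all minimizers lie in the interior of $X$, and every $(x,t)\in\mathcal S_g$ satisfies

$$2x+\nabla_x\Phi(x,t)+\nabla_xg(x,t)=0.$$

Let $Z\times Q$ be an $\eta$-cube with a vertex $(y,t_0)$, and let $L_g$ be the Lipschitz constant of $\nabla_xg$. For $(x,t)\in\mathcal S_g\cap(Z\times Q)$, the last equation and (7) give

$$\|\nabla_x\Phi(y,t)+2y+\nabla_xg(y,t_0)\|\le(3+L_g)\eta.$$

Thus $t$ lies in one of at most $C(1+L_g)^n$ sets of the kind in Lemma 4.2. The projection of $\mathcal S_g\cap(Z\times Q)$ to $T$ therefore has volume at most $C(1+L_g)^nj^{2n+2}\eta^{D_\alpha}$.

The projection of $\mathcal S_g$ is all of $T$. Consequently, every countable cover of $\mathcal S_g$ by $2^{-j_i}$-cubes with $j_i\ge1$ satisfies

$$\sum_ij_i^{2n+2}\,2^{-j_iD_\alpha}\ge c\,(1+L_g)^{-n}.$$

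Both assertions in b) follow. $\square$

### 4.2 Two examples

The classical perturbation of [20] tilts the objective and only shifts the constraint. The first example shows that this does not suffice, even for $C^\infty$ data.

**Example 4.3.** Let $r\ge2$ and $n\ge3$, and write $t=(t',t_r)$. Apply Theorem 4.1 with $r-1$ parameters, $g=0$ and small $\alpha$. We obtain a continuous map $t'\mapsto s(t')\in X$ whose graph $\Gamma$ has Hausdorff dimension as close to $n+r-1$ as we wish. By Whitney's theorem, the closed set $\Gamma$ is the zero set of a $C^\infty$ function $\vartheta\ge0$.

Put $\omega(x,t)=\vartheta(x,t')+t_r$. For $|b|\le\frac12$, the constraint $\omega\le b$ has the single feasible point $s(t')$ at $t_r=b$. Hence the graph of the optimal point mapping contains $\Gamma\times\{b\}$ for every objective. Its dimension can exceed $D_1$, because $n+r-1>r+n/2$.

The second example shows that, when the constraint moves, more smoothness in $t$ alone does not improve on $D_1$.

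**Example 4.4.** Let $r=1$ and $n\ge3$, and write $x=(y,u)\in\mathbb R^{n-1}\times\mathbb R$. Take $F(y,u)$ from Theorem 4.1 with $\alpha=1$, variables $y$ and parameter $u$. Define

$$f=F(y,u)-Ku,\qquad\omega=F(y,u)+K(u-2t).$$

The parameter enters only through the right-hand side of the constraint. For $p\in\Pi_{1/2}$, let $V(u)=\min_y(F-p)(y,u)$, attained at $y(u)$. Choose $K$ larger than $2\max|V|$ and the Lipschitz constant of $V$, uniformly in $p$.

Given $u$, put $t=(u+V(u)/K)/2\in T$. Then $(y(u),u)$ is feasible. Any feasible $(y',u')$ satisfies $V(u')+Ku'\le V(u)+Ku$, so $u'\le u$. Its objective value is therefore at least $V(u')-Ku'\ge V(u)-Ku$, and $(y(u),u)$ is optimal.

The projection of $\mathcal S^p$ to $X$ thus contains the graph of $y(\cdot)$. Theorem 4.1 gives $\dim_H\mathcal S^p\ge\min\{2,1+(n-1)/2\}=2=D_1$ for every $p\in\Pi_{1/2}$.

## 5 Enclosures and the branch-and-bound algorithm

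Section 5.1 determines how many boxes an enclosure needs. Section 5.2 computes one, and Section 5.3 compares the method with P-ICGO. Here $\alpha=1$ and $0<\varepsilon\le1$, and we write

$$D=D_1=\min\{2r,\ r+n/2\}.$$

### 5.1 The length of the output list

An *$\varepsilon$-enclosure* is a finite list $\mathcal O$ of axis-parallel boxes, of arbitrary shapes, with

$$\mathcal S^p\subseteq\bigcup_{B\in\mathcal O}B\subseteq\mathcal E_\varepsilon^p.$$

Every output of P-ICGO for the data $f^p,\omega^p$ with $\delta\le\varepsilon$ is an $\varepsilon$-enclosure.

**Theorem 5.1.**

*a) If $f,\omega$ are $L$-Lipschitz, there are $\varepsilon$-enclosures of expected length at most $C\varepsilon^{-D}$, where $C$ also depends on $L$ and $\sigma$.*

*b) For each $\varepsilon=2^{-j}$ with $j\ge5$, there is an objective with Lipschitz constant at most $C$ such that the following holds for $\omega\equiv-n-2$ and every $p\in\Pi_{1/4}$: every $\varepsilon$-enclosure has at least $c\,j^{-2n-2}\varepsilon^{-D}$ boxes.*

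*c) If $n>2r$, the objective in b) can be chosen independently of $\varepsilon$, as the maximum of two $C^1$ functions with bounded and continuous second $x$-derivatives.*

*Proof.* For a), let $\eta\le1$ be the largest power of two with $2(L+n\sigma)\eta\le\varepsilon$. List the $\eta$-cubes that meet $\mathcal R^p$, and apply (2) and (5).

In b) and c), $\mathcal E^p_\varepsilon$ is the graph of the $\varepsilon$-minimal points. For b), take $F$ from Theorem 4.1 with $\alpha=1$. Put $\Sigma(t)=t_1+\dots+t_r$ and

$$f(x,t)=F(x,t)+3\sum_{i=1}^n\operatorname{dist}\big(x_i,\Lambda_t\big),\qquad\Lambda_t=\Sigma(t)+4\varepsilon\mathbb Z.$$

For fixed $t$, we have $F-p=\sum_i\phi_i(x_i)$ with strongly convex functions $\phi_i$ on $\mathbb R$. By (7), the minimizer $x_i^*$ of $\phi_i$ lies in $[-\frac14,\frac14]$, and $|\phi_i'|\le2$ on $[-\frac9{16},\frac9{16}]$. Moving $x_i\in[-\frac12,\frac12]$ to a nearest point of $\Lambda_t$ shows that

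$$\phi_i(x_i)+3\operatorname{dist}(x_i,\Lambda_t)\ge\min_{\Lambda_t}\phi_i+\operatorname{dist}(x_i,\Lambda_t).$$

By convexity, the minimum over $\Lambda_t$ is attained within distance $4\varepsilon\le\frac18$ of $x_i^*$, hence in $[-\frac12,\frac12]$. This has two consequences. First, $f^p(\cdot,t)$ has a minimizer within distance $4\varepsilon$ of $x^*$. Second, every $\varepsilon$-minimal point satisfies $\operatorname{dist}(x_i,\Lambda_t)\le\varepsilon$ for all $i$.

A box in $\mathcal E_\varepsilon^p$ is connected, so each function $x_i-\Sigma(t)$ varies by at most $2\varepsilon$ on it. All its edges therefore have length at most $2\varepsilon$. The graph $\mathcal S_{-p}$ of Theorem 4.1 lies within distance $4\varepsilon$ of any enclosure $\mathcal O$. Hence $N_\varepsilon(\mathcal S_{-p})\le C|\mathcal O|$, and b) follows.

For c), write $x=(y,u)$ and take $F(y,t)$ with $n-1\ge2r$ variables. Let $\mu(y,t)$ be the arithmetic mean of the coordinates of $(y,t)$, and put $f=F(y,t)+|u-\mu(y,t)|$. Then

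$$f^p=(F+g)(y,t)+|u-\mu|-a_n(u-\mu),\qquad g(y,t)=-p\big(y,\mu(y,t)\big),$$

and $g$ is affine and admissible. The last two terms sum to at least $\frac34|u-\mu|$ and vanish at $u=\mu$. So $\mathcal S^p$ projects onto $\mathcal S_g$, and $|u-\mu|\le4\varepsilon/3$ on $\mathcal E_\varepsilon^p$. Every box of an enclosure again has edges of length at most $C\varepsilon$, and Theorem 4.1 applies with the exponent $2r=D$. $\square$

### 5.2 Definition and analysis of the algorithm

**Assumption 5.2.** *The functions $f,\omega$ are $L$-Lipschitz, and $\kappa\in\{1,2\}$. For every box $B=Z\times Q$ formed by a $w$-cube $Z$ and a $\tau$-cube $Q$, continuous models $f_B,\omega_B:Z\to\mathbb R$ are available with*

$$|f(x,t)-f_B(x)|\le L(w^\kappa+\tau),\qquad|\omega(x,t)-\omega_B(x)|\le L(w^\kappa+\tau)\qquad\text{on }B.$$

For $\kappa=1$, the values at the midpoint of $B$ are such models. For $\kappa=2$, suppose that $f$ and $\omega$ are finite maxima of Lipschitz functions whose $x$-gradients are uniformly Lipschitz in $x$. For large enough $L$, we may then take the maxima of their linearizations in $x$ at the midpoint. In both cases the subproblems below are linear programs. The models of the perturbed data are $f^p_B=f_B-p$ and $\omega_B^p=\omega_B-p$.

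A box of *level $k$* is the product of a $2^{-k}$-cube of $X$ and a $2^{-\kappa k}$-cube of $T$. Its model error is at most $e_k=2L\,2^{-\kappa k}$. Let $k^*\ge0$ be the first level with

$$4e_{k^*}+2(L+n\sigma)2^{-k^*}\le\varepsilon.$$

Each parameter cube $Q$ keeps an upper bound $U(Q)$, which its subcubes inherit. Minima over empty sets are $+\infty$.

**Algorithm 1.** Start with $\mathcal W=\{X\times T\}$. For $k=0,\dots,k^*$:

1. For each $Q$ that is the $t$-component of a box in $\mathcal W$, initialize $U(Q)$ with the value of its parent cube, or with $+\infty$ if $k=0$.
2. For each $B=Z\times Q\in\mathcal W$, update
$$U(Q)\leftarrow\min\big\{U(Q),\ e_k+\min\{f_B^p(x)\mid x\in Z,\ \omega_B^p(x)\le-2e_k\}\big\}.$$
3. Discard each $B=Z\times Q\in\mathcal W$ for which no $s\in Z$ satisfies
$$\omega_B^p(s)\le e_k,\qquad f_B^p(s)\le U(Q)+e_k.\tag{8}$$
4. If $k<k^*$, replace each remaining box by its subboxes of level $k+1$.

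Return $\mathcal O=\mathcal W$.

**Theorem 5.3.** *Under Assumption 5.2 and for every $p\in\Pi_\sigma$, Algorithm 1 returns an $\varepsilon$-enclosure that covers $\mathcal R^p$. The expected number of processed boxes is at most*

$$C\varepsilon^{-r-n/2}\quad\text{if }\kappa=1,\qquad C\varepsilon^{-2r}\quad\text{if }\kappa=2,$$

*where $C$ also depends on $L$ and $\sigma$.*

*Proof.* We omit the superscript $p$ on the functions.

*Part 1: No point of $\mathcal R^p$ is lost.* If $U(Q)$ is finite, Steps 1 and 2 show that some $x\in X$ satisfies $\omega(x,t)<0$ and $f(x,t)\le U(Q)$ for all $t\in Q$. Thus every $(s,t)\in\mathcal R^p\cap B$ has $f(s,t)\le U(Q)$, and $s$ satisfies (8).

*Part 2: Surviving boxes are nearly optimal.* Let $Q$ occur at level $k$, and let $t\in Q$. We claim that, after Step 2,

$$\omega(x,t)\le-3e_k\quad\Longrightarrow\quad U(Q)\le f(x,t)+2e_k.\tag{9}$$

Choose a $2^{-k}$-cube $Z'$ containing $x$. If $Z'\times Q\in\mathcal W$, then $x$ is feasible in its subproblem in Step 2, which gives (9). Otherwise an ancestor $Z''\times Q''$ was discarded. As $\omega(x,t)\le0$, the point $x$ violated the second inequality of (8) for that ancestor. Hence $f(x,t)>U(Q'')\ge U(Q)$, and (9) holds again.

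Now let $s$ satisfy (8) for $B=Z\times Q$. Then $\omega(s,t)\le2e_k$ and $f(s,t)\le U(Q)+2e_k$. By (9), $\psi(x,s,t)\ge-4e_k$ for every $x\in X$. Therefore

$$\{s\}\times Q\subseteq\mathcal E^p_{4e_k}.\tag{10}$$

By (2) and the choice of $k^*$, every output box lies in $\mathcal E_\varepsilon^p$.

*Part 3: The number of boxes.* Apply Proposition 3.3 with $h=4e_k$ and $w=2^{-k}$ at the center of each of the $2^{\kappa kr}$ parameter cubes. By (10), the expected number of survivors at level $k$ is at most

$$C\,2^{\kappa kr}\big(1+2^{k(1-\kappa/2)}\big)^n.$$

Each survivor has $2^{n+\kappa r}$ children. Summing over $k\le k^*$ and using $2^{k^*}\le C/\varepsilon$ proves the assertion. $\square$

By Theorem 5.1, these bounds are optimal up to logarithms for $\sigma\le\frac14$ in two cases: $\kappa=1$ with $n\le2r$, and $\kappa=2$ with $n>2r$. The objective in part c) of that theorem satisfies Assumption 5.2 with $\kappa=2$.

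**Remark 5.4.** Let $\kappa=2$ with the piecewise affine models above, and allow polyhedra in the output. We may then stop as soon as $4e_k\le\varepsilon$ and return the sets $\{s\in Z\mid\text{(8) holds}\}\times Q$. By Parts 1 and 2, their union lies between $\mathcal R^p$ and $\mathcal E^p_\varepsilon$. Part 3 bounds the expected number of processed boxes by $C\varepsilon^{-r}$.

### 5.3 Comparison with P-ICGO

For $n>2r$, tighter bounding procedures alone cannot give P-ICGO the exponent $2r$.

**Proposition 5.5.** *Let $f=|x|^2+\Sigma(t)$, $\omega\equiv-n-2$, $p\in\Pi_{1/4}$ and $\varepsilon\le\frac1{16}$. Start P-ICGO for the data $f^p,\omega^p$ from $X\times T$, and partition boxes by bisecting a longest edge. With any valid bounding procedures, it needs at least $c\,\varepsilon^{-r-n/2}$ iterations.*

*Proof.* Up to a constant, $f^p=|x-a/2|^2+\Sigma(t)$. The Euclidean ball $X_\varepsilon$ of radius $\sqrt\varepsilon$ about $a/2$ lies in $X$. Let $\ell_f,u_f$ be the lower and upper bounding procedures for $f^p$, and let $B=B_x\times B_t$ be a box such that $B_x$ meets $X_\varepsilon$.

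The discarding test of [18, Algorithm 1] requires $u_f(\{\widehat y\},B_t)<\ell_f(B)$ for some $\widehat y\in X$. The inclusion test compares $B$ with itself, among other boxes, and so requires $u_f(B)-\ell_f(B)\le\varepsilon$. Either condition forces $\Sigma$ to vary by at most $\varepsilon$ on $B_t$.

The edge lengths of $B$ differ by a factor of at most two, so $\operatorname{vol}B\le(2\varepsilon)^{n+r}$. Each iteration discards or accepts at most one box. At termination these boxes cover $X_\varepsilon\times T$, which has volume $c\,\varepsilon^{n/2}$. $\square$

For this problem, the tolerances of the two algorithms coincide, and Theorem 5.3 applies with $\kappa=2$.

## 6 Conclusions

Under Assumption 2.1, the largest dimension of the graph that survives almost every affine perturbation is exactly $D_\alpha$. For Lipschitz data, the same exponent governs the length of an enclosing list, and it stops growing with $n$ once $n\ge2r$.

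The upper bounds concern the perturbed problem, and their constants grow exponentially with $n$. We have not tested Algorithm 1 numerically. We also leave open the sharp dimension for moving constraints when the data are jointly of class $C^{1,\alpha-1}$ in $(x,t)$ with $1<\alpha<2$.

## A Proof of Lemma 4.2

Choose all coefficients independently and uniformly in $[-1,1]$. In this appendix, $\mathbb P$ and $\mathbb E$ refer to this choice. Fix $\eta=2^{-j}$, $Q$, $y$ and $z$. Let $A(t)$ be the event $\|\nabla_x\Phi(y,t)-z\|\le\eta$, and let $V$ be the volume of the set of $t\in Q$ for which it occurs. Fix an auxiliary point $t_0\in Q$.

*Part 1: A conditional probability.* Let $t_0,t_1,\dots,t_l\in Q$ be distinct. Define the integer $k$ by

$$2^{1-k}\le\min_{0\le\nu<l}\|t_l-t_\nu\|<2^{2-k}.\tag{11}$$

The minimum is at most $\eta$, so $k>j$. Choose $m\in\mathbb Z^r$ with $\|2^kt_l-m\|\le\frac12$. Then $\chi(2^kt_l-m)=1$, while $\chi(2^kt_\nu-m)=0$ for $\nu<l$.

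Condition on all coefficients except $\xi_{kmi},\zeta_{kmi}$, $i=1,\dots,n$. This determines the events $A(t_1),\dots,A(t_{l-1})$. The components of $\nabla_x\Phi(y,t_l)$ are conditionally independent, and the $i$-th is a constant plus

$$c_0k^{-2}\rho_k\Big(\xi_{kmi}\cos\frac{y_i}{\rho_k}+\zeta_{kmi}\sin\frac{y_i}{\rho_k}\Big).$$

One of the two trigonometric factors has modulus at least $\frac12$, so the expression in parentheses has a density bounded by one. The conditional probability of $A(t_l)$ is therefore at most

$$\pi_k:=\min\Big\{1,\Big(\frac{2\eta k^2}{c_0\rho_k}\Big)^n\Big\}.$$

*Part 2: Moments.* Given $t_0,\dots,t_{l-1}$, the points $t_l$ that satisfy (11) for a given $k$ form a set of volume at most $l\,8^r2^{-kr}$. Writing $V^l$ as an integral over $Q^l$ and integrating successively over $t_l,\dots,t_1$, we obtain

$$\mathbb E\,V^l\le l!\,I^l,\qquad I:=8^r\sum_{k>j}2^{-kr}\pi_k.$$

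The terms of $I$ with $k>j/\beta$ sum to at most $C\eta^{r/\beta}\le C\eta^{D_\alpha}$. There are at most $j/\beta$ other terms, and each is at most

$$Cj^{2n}\,\eta^n\,2^{k(n\beta-r)}.$$

The factor $\eta^n2^{k(n\beta-r)}$ is monotone in $k$. It equals $\eta^{r+n(1-\beta)}$ at $k=j$ and $\eta^{r/\beta}$ at $k=j/\beta$, and both values are at most $\eta^{D_\alpha}$. Hence $I\le Cj^{2n+1}\eta^{D_\alpha}$.

*Part 3: A union bound.* The moment bound gives $\mathbb E\exp(V/(2I))\le2$. Thus, for every $\gamma>0$,

$$\mathbb P(V>2\gamma jI)\le2e^{-\gamma j}.$$

By (7), $V=0$ whenever $\|z\|>1$. At level $j$, at most $2^{j(r+5n)}$ triples $(Q,y,z)$ remain. For a sufficiently large $\gamma=\gamma(n,r)$,

$$\sum_{j\ge1}2^{j(r+5n)}\cdot2e^{-\gamma j}<1.$$

So some choice of coefficients satisfies $V\le2\gamma jI\le Cj^{2n+2}\eta^{D_\alpha}$ for all $j$, $Q$, $y$ and $z$ simultaneously. $\square$
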